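\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dd}{\,\mathrm{d}}

\title{The sharp control time of a viscoelastic body:\\ a short proof, and a counterexample at the critical time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf\underline{Abstract}:}
We consider a scalar wave equation with memory on a bounded $C^2$ region, with square integrable Dirichlet controls. A 2013 preprint of Pandolfi states that this equation has the same sharp control time $T_*$ as the telegraph equation obtained by dropping the memory, and that it is controllable at every time $T$ at which the telegraph equation is. We give a short proof of the first assertion, and of the second for $T\neq T_*$. The proof applies in any dimension, to convolution kernels which depend only on time and are locally absolutely continuous on $[0,+\infty)$. Its main tool is a scalar Volterra transformation which reduces the problem to the wave equation.

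For $T=T_*$ the second assertion is false in general. We construct a string with an entire memory kernel which is not controllable at time $2\pi$, although the elastic string is.

\section{Introduction}

The subject of this note is the boundary controllability of the equation
\begin{equation}\label{eq:mem}
w_{tt}=2cw_t+Lw+\int_0^tM(t-s)Lw(s)\dd s\,,\qquad Lw=\nabla\cdot(a(x)\nabla w)+q(x)w\,,
\end{equation}
where $x\in\Omega\subset\R^d$ and $t>0$. For $d=1$ and $d=2$ it models the small vibrations of a viscoelastic string or membrane. The body starts from rest, and a control $f$ moves a part $\Gamma$ of its boundary:
\begin{equation}\label{eq:cond}
w(0)=w_t(0)=0\,,\qquad w=f\ \text{ on }\Gamma\,,\qquad w=0\ \text{ on }\partial\Omega\setminus\Gamma\,.
\end{equation}
Coefficients and controls are real.

The \emph{reachable set} at time $T$ consists of the pairs $(w(T),w_t(T))$ produced by the controls $f\in L^2(0,T;L^2(\Gamma))$. The equation is \emph{controllable at time $T$} if this set is all of $L^2(\Omega)\times H^{-1}(\Omega)$. Initial data and distributed forces would only translate the reachable set, so we omit them, as is done in~\cite{P13}. The \emph{sharp control time} is the infimum of the times at which controllability holds, with $\inf\emptyset=+\infty$.

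We compare~\eqref{eq:mem} with the \emph{telegraph equation}
\begin{equation}\label{eq:tel}
w_{tt}=2cw_t+Lw\,,
\end{equation}
under the same conditions~\eqref{eq:cond}. Theorem~1 of Pandolfi's preprint~\cite{P13} makes two assertions, for $d\le3$ and $M$ of class $H^2$ on bounded intervals. One is that~\eqref{eq:mem} and~\eqref{eq:tel} have the same sharp control time. The other is that controllability of~\eqref{eq:tel} at a time $T$ implies controllability of~\eqref{eq:mem} at the same $T$. We prove the following.

\begin{Theorem}\label{thm:main}
Suppose that
\begin{itemize}
\item $\Omega\subset\R^d$, $d\ge1$, is a bounded region of class $C^2$, and $\Gamma\subseteq\partial\Omega$ is measurable;
\item $M\in W^{1,1}(0,T)$ for every $T>0$;
\item $c\in\R$, $q\in C(\bar\Omega)$, $a\in C^1(\bar\Omega)$ and $a>0$ on $\bar\Omega$.
\end{itemize}
If one of the equations~\eqref{eq:mem}, \eqref{eq:tel} is controllable at time $T_0$, then both are controllable at every time $T>T_0$. Consequently they have the same sharp control time $T_*$, and at each time $T\ne T_*$ one is controllable if and only if the other is.
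\end{Theorem}

This gives Theorem~1 of~\cite{P13} under weaker hypotheses, except for the same-time assertion at the single value $T=T_*$. We do not prove that case, because it is false.

\begin{Theorem}\label{thm:counter}
Let $\Omega=(0,\pi)$, $\Gamma=\{0\}$, $a=1$, $q=0$ and $c=0$. Then~\eqref{eq:tel} is controllable at time $2\pi$. However, there is an entire function $M$, real on $\R$, such that for every control $f\in L^2(0,2\pi)$ the solution of~\eqref{eq:mem}--\eqref{eq:cond} satisfies
\begin{equation}\label{eq:obstruction}
\langle w_t(2\pi),\sin x\rangle=\frac1\pi\int_0^\pi w(x,2\pi)\bigl(\sin x+(\pi-x)\cos x\bigr)\dd x\,.
\end{equation}
For this kernel the reachable set at time $2\pi$ is not even dense.
\end{Theorem}

Two weaker forms of the same-time assertion do hold at $T_*$.

\begin{Theorem}\label{thm:end}
Under the assumptions of Theorem~\ref{thm:main}, let~\eqref{eq:tel} be controllable at time $T$, where $T=T_*$ is allowed. Then:
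\begin{itemize}
\item[(a)] the reachable set of~\eqref{eq:mem} at time $T$ is closed and has finite codimension;
\item[(b)] Eq.~\eqref{eq:mem} with the kernel $\varepsilon M$ is controllable at time $T$ for every real $\varepsilon$, with at most finitely many exceptions in each bounded interval.
\end{itemize}
\end{Theorem}

The idea is that one invertible operator, acting on the time variable only, turns every mode of the wave equation $u_{tt}=Lu$ into the corresponding mode of~\eqref{eq:mem}. After this operator is factored out, all that remains of the damping and the memory is one explicit convolution of lower order, see~\eqref{eq:Og}. Theorem~\ref{thm:main} is proved in Sections~\ref{sec:V}--\ref{sec:visco}, and the other two theorems in Section~\ref{sec:sharp}.

\subparagraph{Notations.}
We put $G_T=\Gamma\times(0,T)$ and identify $L^2(G_T)$ with $L^2(0,T;L^2(\Gamma))$. The conormal derivative on $\Gamma$ is $\gamma_a\phi=a\,\partial\phi/\partial\nu$, where $\nu$ is the exterior normal. The bracket $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\Omega)$ or the pairing of $H^{-1}(\Omega)$ with $H^1_0(\Omega)$. Convolution is $(y\star z)(t)=\int_0^ty(t-s)z(s)\dd s$. Its unit is the Dirac mass $\delta$, its powers are $y^{\star j}$ with $y^{\star0}=\delta$, and $1\star y$ is the primitive of $y$ which vanishes at $0$. The constant $C$ may change from line to line.

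\subsection{References and known results}

Kim~\cite{Kim} proved controllability of a wave equation with memory by multiplier methods, and Pandolfi~\cite{P05} developed a cosine operator approach. Moment methods were applied to strings, for instance in~\cite{AB,LPS}, and then to $d\le3$ in~\cite{P13}. Green and Liu~\cite{GL} treat an abstract version, again through Riesz sequences.

The closest works, and the simplest earlier proofs we know, are Pandolfi's papers~\cite{P14} (control of the displacement) and~\cite{P17} (displacement and velocity, for the Lam\'e system). They first show that the annihilator of the reachable set is finite dimensional. They then show that its elements are regular and that the elliptic operator maps it into itself. We keep this plan. It is a form of the compactness--uniqueness method of Bardos, Lebeau and Rauch~\cite{BLR}; see also~\cite{DO}. The difference quotient argument of Lemma~\ref{lem:reg} appears, in terms of Fourier coefficients, in~\cite{P13}.

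What we simplify is the execution of the plan. In~\cite{P14,P17} it takes MacCamy's reduction, an operator valued Picard series, a trace inequality for the equation with memory, eigenvalue asymptotics, and repeated termwise differentiation of eigenfunction series. Here Lemmas~\ref{lem:V} and~\ref{lem:root} replace all of these, and Riesz sequences are not used. This is also why one derivative of $M$ suffices and the dimension plays no role.

The tool behind these two lemmas is classical. Transformations which preserve convolution go back to Volterra and P\'er\`es~\cite{VP}, and the similarity of Volterra operators to powers of the integration operator is studied in~\cite{Kal,Fre}. The corresponding change of the Laplace variable underlies the subordination principle in Pr\"uss~\cite[Ch.~4]{Pr}. We prove what we need from scratch.

Our remarks on the time $T_*$ concern the 2013 preprint~\cite{P13}. The abstract of its journal version~\cite{P15} no longer speaks of equal times, and~\cite{P14,P17} allow an arbitrarily small extra time. We know of no earlier example showing that the extra time is necessary. Statement~(a) of Theorem~\ref{thm:end} corresponds to the first step of~\cite{P14,P17}. Statement~(b) was suggested by a similar result of Coron and Nguyen~\cite{CN} for first order hyperbolic systems.

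\subsection{Preliminary information}

Let $A$ be the operator $L$ with domain $H^2(\Omega)\cap H^1_0(\Omega)$. It is selfadjoint in $L^2(\Omega)$, it is bounded above, and it has compact resolvent. We fix an orthonormal basis $\{\phi_n\}$ with $A\phi_n=-\lambda_n^2\phi_n$. Finitely many $\lambda_n$ may be zero or imaginary. Writing $\xi_n=\langle\xi,\phi_n\rangle$, the spaces $H^1_0(\Omega)$ and $\dom A$ are described, with equivalent norms, by
\[
\sum(1+|\lambda_n|^2)\,\xi_n^2<+\infty\qquad\text{and}\qquad\sum(1+|\lambda_n|^4)\,\xi_n^2<+\infty\,.
\]
The map $\gamma_a$ is continuous from $\dom A$ to $L^2(\Gamma)$. By a \emph{finite sum} we mean a finite linear combination of the $\phi_n$.

Testing~\eqref{eq:mem}--\eqref{eq:cond} against $\phi_n$ and using Green's formula gives
\[
w_n''=2cw_n'-(\delta+M)\star(\lambda_n^2w_n+f_n)\,,\qquad w_n(0)=w_n'(0)=0\,,
\]
where $f_n(t)=\int_\Gamma f(x,t)\gamma_a\phi_n\dd\Gamma$. As usual, the solution is the function $w=\sum w_n\phi_n$ determined by these equations. Its regularity is part of Theorem~\ref{thm:dual} below. Two integrations give the equivalent Volterra equation
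\begin{equation}\label{eq:modes}
w_n=-m\star(\lambda_n^2w_n+f_n)\,,\qquad m=1\star e^{2ct}\star(\delta+M)\,.
\end{equation}
Since $e^{2ct}=1\star(\delta+2ce^{2ct})$, we can write
\begin{equation}\label{eq:r}
m=1\star1\star(\delta+r)\,,\qquad r=M+2ce^{2ct}\star(\delta+M)\in W^{1,1}(0,T)\,.
\end{equation}
The wave equation is the case $m=1\star1$.

\section{Convolutions and a Volterra transformation}\label{sec:V}

We look for an invertible operator which preserves convolution and sends $1\star1$ to $m$.

Fix $T>0$. Let $\cK$ be the commutative convolution algebra of the measures $\kappa=\kappa_0\delta+k$, where $\kappa_0$ is a scalar and $k\in L^1(0,T)$. For $\omega\ge0$ we use the norm $\|\kappa\|=|\kappa_0|+\|e^{-\omega t}k\|_{L^1}$ in $\cK$, and the norms $\|y\|=\|e^{-\omega t}y\|_{L^p}$ in $L^1(0,T)$ and $L^2(G_T)$. Different values of $\omega$ give equivalent norms, and Young's inequality $\|\kappa\star y\|\le\|\kappa\|\,\|y\|$ holds for each of them. A given $k\in L^1(0,T)$ has arbitrarily small norm when $\omega$ is large.

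For $\kappa=\kappa_0\delta+k\in\cK$ we define
\begin{equation}\label{eq:V}
Vy=\sum_{j\ge0}\frac1{j!}\,\kappa^{\star j}\star(t^jy)\,.
\end{equation}
The series converges absolutely, since its $j$-th term has norm at most $(T\|\kappa\|)^j\|y\|/j!$. In terms of Laplace transforms, \eqref{eq:V} is Taylor's formula for $\hat y(s-\hat\kappa(s))$.

\begin{Lemma}\label{lem:V}
The operator $V$ has the following properties.
\begin{itemize}
\item[(i)] It is an isomorphism of $L^1(0,T)$ and of $L^2(G_T)$.
\item[(ii)] $V(y\star z)=Vy\star Vz$ for $y,z\in L^1(0,T)$.
\item[(iii)] Let $g=\kappa_0\delta+V^{-1}k\in\cK$. If $y\in W^{1,1}(0,T)$, then
\[
Vy=y(0)+1\star(Vy'+\kappa\star Vy)=y(0)+1\star V(y'+g\star y)\,.
\]
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Expanding $(\kappa_0\delta+k)^{\star j}$ gives
\[
Vy=\sum_{j\ge0}\frac1{j!}\,k^{\star j}\star(t^je^{\kappa_0t}y)\,.
\]
So $V$ is multiplication by $e^{\kappa_0t}$, followed by an operator whose distance from the identity is at most $e^{T\|k\|}-1$. This is less than $1$ for large $\omega$.

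(ii) Insert $t^j(y\star z)=\sum_{i=0}^j\binom ji(t^iy)\star(t^{j-i}z)$ in~\eqref{eq:V}. The result is the Cauchy product of the series for $Vy$ and $Vz$.

(iii) Insert $y=y(0)+1\star y'$ in the term $j=0$ of~\eqref{eq:V}, and $t^jy=1\star(t^jy'+jt^{j-1}y)$ in the terms $j\ge1$. This gives the first equality. The second follows from~(ii).
\end{proof}

\begin{Lemma}\label{lem:root}
Let $m$ and $r$ be as in~\eqref{eq:r}. There exists $\kappa\in\cK$ such that
\begin{equation}\label{eq:root}
(\delta-1\star\kappa)^{\star2}\star(\delta+r)=\delta\,,
\end{equation}
and for any such $\kappa$ we have $V(1\star1)=m$.
\end{Lemma}

\begin{proof}
Choose $\omega$ so that $\|r\|<1$, and put
\begin{equation}\label{eq:kappa}
\kappa=-\bigl(r(0)\delta+r'\bigr)\star\sum_{j\ge1}\binom{-1/2}{j}r^{\star(j-1)}\,.
\end{equation}
Since $1\star(r(0)\delta+r')=r$, the element $\delta-1\star\kappa$ is the binomial series of $(\delta+r)^{-1/2}$. Hence~\eqref{eq:root} holds.

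Lemma~\ref{lem:V}(iii) with $y=1$ gives $(\delta-1\star\kappa)\star V1=1$. We take the convolution square of this equality and convolve it with $\delta+r$. By~\eqref{eq:root} we get $V1\star V1=m$, and Lemma~\ref{lem:V}(ii) concludes the proof.
\end{proof}

\section{Preliminaries on the wave equation}\label{sec:wave}

Let
\[
X=H^1_0(\Omega)\times L^2(\Omega)\,,\qquad X_1=\dom A\times H^1_0(\Omega)\,,\qquad S_n(t)=\frac{\sin\lambda_nt}{\lambda_n}\,,
\]
with $S_n(t)=t$ if $\lambda_n=0$. For $(\xi,\eta)\in X$, the solution of $u''=Au$, $u(0)=\xi$, $u'(0)=\eta$ is
\[
u(t)=\sum\bigl(\xi_nS_n'(t)+\eta_nS_n(t)\bigr)\phi_n\,.
\]
The pair $(u,u')$ is continuous with values in $X$, and on $[0,T]$ its norm is at most $C\|(\xi,\eta)\|_X$.

For finite sums $\xi$, $\eta$ we put $\cO(\xi,\eta)=\gamma_au$. The classical \emph{direct inequality} states that, for every $T$,
\begin{equation}\label{eq:direct}
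\|\cO(\xi,\eta)\|_{L^2(G_T)}\le C\|(\xi,\eta)\|_X\,.
\end{equation}
Its proof is recalled in the Appendix. So $\cO$ extends continuously to $X$. The next two identities are clear for finite sums and extend by continuity:
\begin{align}
\cO(u(h),u'(h))(t)&=\cO(\xi,\eta)(t+h)\,,&&(\xi,\eta)\in X\,,\ h>0\,,\label{eq:shift}\\
\cO(\xi,\eta)&=\gamma_a\xi+1\star\cO(\eta,A\xi)\,,&&(\xi,\eta)\in X_1\,.\label{eq:der}
\end{align}

The link between~\eqref{eq:mem} and~\eqref{eq:tel} will be the following inequality, which involves neither $c$ nor $M$:
\begin{equation}\label{eq:weak}
\|(\xi,\eta)\|_X\le C\Bigl(\|\cO(\xi,\eta)\|_{L^2(G_{T_0})}+\|\xi\|_{L^2(\Omega)}\Bigr)\qquad\text{for all }(\xi,\eta)\in X\,.
\end{equation}

\begin{Lemma}\label{lem:reg}
Assume~\eqref{eq:weak} and let $T>T_0$. Suppose that $(\xi,\eta)\in X$ and that $\cO(\xi,\eta)=1\star y$ on $(0,T)$, with $y\in L^2(G_T)$. Then
\[
(\xi,\eta)\in X_1\,,\qquad\gamma_a\xi=0\,,\qquad\cO(\eta,A\xi)=y\ \text{ on }(0,T)\,.
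\]
\end{Lemma}

\begin{proof}
For $0<h<T-T_0$ let $x_h=h^{-1}\bigl(u(h)-\xi,\,u'(h)-\eta\bigr)$. By~\eqref{eq:shift},
\[
(\cO x_h)(t)=\frac1h\int_0^hy(t+s)\dd s\qquad(0<t<T_0)\,,
\]
so that $\|\cO x_h\|_{L^2(G_{T_0})}\le\|y\|_{L^2(G_T)}$. The first component of $x_h$ is bounded in $L^2(\Omega)$, because $u\in C^1([0,T];L^2(\Omega))$. By~\eqref{eq:weak}, $x_h$ is bounded in $X$.

As $h\to0$, the $n$-th Fourier coefficient of $x_h$ tends to $(\eta_n,-\lambda_n^2\xi_n)$. Fatou's lemma now shows that $(\xi,\eta)\in X_1$. The other two statements follow from~\eqref{eq:der}.
\end{proof}

\section{Duality and controllability of viscoelastic systems}\label{sec:visco}

For $g\in\cK$ we define the bounded operator $\cO_g:X\to L^2(G_T)$ by
\begin{equation}\label{eq:Og}
\cO_g(\xi,\eta)=\cO(\xi,\eta)+g\star\cO(0,\xi)\,.
\end{equation}
In the last term $\xi$ takes the place of a velocity. So~\eqref{eq:direct} gives
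\begin{equation}\label{eq:lower}
\|g\star\cO(0,\xi)\|_{L^2(G_T)}\le C\|\xi\|_{L^2(\Omega)}\,.
\end{equation}

\subsection{The adjoint of the control map}

\begin{Theorem}\label{thm:dual}
Let the assumptions of Theorem~\ref{thm:main} hold and fix $T>0$. Let $\kappa$ satisfy~\eqref{eq:root}, and let $V$ and $g$ be as in Lemma~\ref{lem:V}. For every $f\in L^2(G_T)$, the solution of~\eqref{eq:mem}--\eqref{eq:cond} satisfies $(w,w_t)\in C([0,T];L^2(\Omega)\times H^{-1}(\Omega))$, and
\begin{equation}\label{eq:dual}
\langle w_t(\tau),\xi\rangle+\langle w(\tau),\eta\rangle=-\int_0^\tau\!\!\int_\Gamma f(\tau-t)\,\bigl[V\cO_g(\xi,\eta)\bigr](t)\dd\Gamma\dd t
\end{equation}
for all $(\xi,\eta)\in X$ and $0\le\tau\le T$. Moreover, \eqref{eq:mem} is controllable at time $T$ if and only if $\cO_g$ is bounded below, that is,
\begin{equation}\label{eq:obs}
\|(\xi,\eta)\|_X\le C\|\cO_g(\xi,\eta)\|_{L^2(G_T)}\qquad\text{for all }(\xi,\eta)\in X\,.
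\end{equation}
\end{Theorem}

\begin{proof}
We apply $V$ to the equality $S_n=1\star1-\lambda_n^2\,(1\star1)\star S_n$. By Lemmas~\ref{lem:V} and~\ref{lem:root}, the function $z_n=VS_n$ satisfies
\begin{equation}\label{eq:zn}
z_n=m-\lambda_n^2\,m\star z_n\,,\qquad z_n(0)=0\,,\qquad z_n'=V(S_n'+g\star S_n)\,.
\end{equation}
Hence the unique solution of~\eqref{eq:modes} is $w_n=-z_n\star f_n$, and $w_n'=-z_n'\star f_n$. For finite sums $\xi$, $\eta$ we have
\[
\sum(\xi_nz_n'+\eta_nz_n)\gamma_a\phi_n=V\sum\bigl(\xi_nS_n'+\eta_nS_n+\xi_n\,g\star S_n\bigr)\gamma_a\phi_n=V\cO_g(\xi,\eta)\,.
\]
So $\sum\bigl(w_n'(\tau)\xi_n+w_n(\tau)\eta_n\bigr)$ equals the right side of~\eqref{eq:dual}.

That side is a bounded functional on $X$. It depends continuously on $\tau$ in the norm of $X'=H^{-1}(\Omega)\times L^2(\Omega)$, by the continuity of translations in $L^2$. This proves the regularity of $w$, and~\eqref{eq:dual} on all of $X$.

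Formula~\eqref{eq:dual} shows that the control map $f\mapsto(w_t(T),w(T))\in X'$ is bounded. Its adjoint is $-V\cO_g$ followed by the reflection $t\mapsto T-t$. A bounded operator between Hilbert spaces is onto if and only if its adjoint is bounded below. Since $V$ is an isomorphism, this condition is~\eqref{eq:obs}.
\end{proof}

\subsection{Compactness and uniqueness}

\begin{Lemma}\label{lem:cu}
Assume~\eqref{eq:weak}. Let $T\ge T_0$, $g\in\cK$ and $\cN=\ker\cO_g$.
\begin{itemize}
\item[(i)] $\cN$ is finite dimensional, and $\cO_g$ is bounded below on $\cN^\perp$.
\item[(ii)] If $T>T_0$, then $\cN=\{0\}$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) By~\eqref{eq:weak} and~\eqref{eq:lower},
\[
\|(\xi,\eta)\|_X\le C\Bigl(\|\cO_g(\xi,\eta)\|_{L^2(G_T)}+\|\xi\|_{L^2(\Omega)}\Bigr)\,.
\]
The embedding of $H^1_0(\Omega)$ in $L^2(\Omega)$ is compact. Applying the inequality to differences, we see that every bounded sequence $\{x_j\}$ in $X$ with $\cO_gx_j\to0$ has a convergent subsequence. So the unit ball of $\cN$ is compact. If $\cO_g$ were not bounded below on $\cN^\perp$, the same fact would give a unit vector in $\cN\cap\cN^\perp$.

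(ii) Let $(\xi,\eta)\in\cN$. Since $(0,\xi)\in X_1$, identity~\eqref{eq:der} gives $\cO(0,\xi)=1\star\cO(\xi,0)$. Therefore
\[
\cO(\xi,\eta)=-1\star g\star\cO(\xi,0)\,.
\]
By Lemma~\ref{lem:reg} we have $(\xi,\eta)\in X_1$, $\gamma_a\xi=0$ and $\cO(\eta,A\xi)=-g\star\cO(\xi,0)$.

Now $(\xi,0)\in X_1$ and $\gamma_a\xi=0$, so~\eqref{eq:der} gives $\cO(\xi,0)=1\star\cO(0,A\xi)$. Therefore
\[
\cO(\eta,A\xi)=-1\star g\star\cO(0,A\xi)\,.
\]
By Lemma~\ref{lem:reg} again, $(\eta,A\xi)\in X_1$ and $\cO(A\xi,A\eta)=-g\star\cO(0,A\xi)$. This says that $(A\xi,A\eta)\in\cN$.

Thus the first components of the elements of $\cN$ form a finite dimensional space $E\subset\dom A$, with $AE\subseteq E$ and $\gamma_a=0$ on $E$. If $E\ne\{0\}$, the symmetric operator $A$ has an eigenvector $\phi\in E$. The wave with data $(0,\phi)$ is a scalar function of time multiplied by $\phi$. Hence $\cO(0,\phi)=0$, which contradicts~\eqref{eq:weak}.

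So every element of $\cN$ has the form $(0,\eta)$. It satisfies $\cO(0,\eta)=0$, and~\eqref{eq:weak} gives $\eta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:dual} applies to both equations, since~\eqref{eq:tel} is the case $M=0$. If one of them is controllable at time $T_0$, then~\eqref{eq:obs} holds at time $T_0$ for some $g$. Together with~\eqref{eq:lower}, this gives~\eqref{eq:weak}.

By Lemma~\ref{lem:cu}, inequality~\eqref{eq:obs} then holds for every $T>T_0$ and every $g$. Hence both equations are controllable at every $T>T_0$. So their control times have the same infimum $T_*$. Both equations are controllable for $T>T_*$, and neither is for $T<T_*$.
\end{proof}

\section{At the sharp control time}\label{sec:sharp}

The strict inequality $T>T_0$ entered the proof only through Lemma~\ref{lem:reg}. We now show that it cannot be removed, and then see what holds without it.

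\subsection{The counterexample}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Here $\lambda_n=n$, $\phi_n=\sqrt{2/\pi}\,\sin nx$ and $\gamma_a\phi=-\phi'(0)$. We extend $\xi$ and $\eta$ to odd $2\pi$-periodic functions. Then
\begin{equation}\label{eq:string}
\cO(\xi,\eta)=-(\xi'+\eta)\,,\qquad\cO_g(\xi,\eta)=-(\xi'+\eta+g\star\xi)\,.
\end{equation}
Under the reflection $t\mapsto2\pi-t$ the function $\xi'$ is even and $\eta$ is odd. So
\[
\|\cO(\xi,\eta)\|_{L^2(0,2\pi)}^2=2\|\xi'\|_{L^2(0,\pi)}^2+2\|\eta\|_{L^2(0,\pi)}^2\,.
\]
By Theorem~\ref{thm:dual} with $\kappa=g=0$, the elastic string is controllable at time $2\pi$.

\emph{The kernel.} Let $b=2/\pi$. We construct $M$ so that $g=b\sin t$. The function
\[
s=\sigma+\frac{b}{\sigma^2+1}
\]
has a simple pole at $\sigma=\infty$. So it has a holomorphic inverse $\sigma(s)=s-bs^{-2}+O(s^{-4})$ for large $|s|$, and this inverse is real for real $s$. A series $\sum_{j\ge0}c_js^{-j-1}$ which converges for large $|s|$ is the Laplace transform of the entire function $\sum_{j\ge0}c_jt^j/j!$, which has exponential type. We can therefore define entire functions $k$ and $M$, real on $\R$, by
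\[
\hat k(s)=s-\sigma(s)=\frac{b}{\sigma(s)^2+1}\,,\qquad\hat M(s)=\frac{s^2}{\sigma(s)^2}-1\,.
\]
Since $c=0$, we have $r=M$. The identity $(1-\hat k/s)^2(1+\hat M)=1$ shows that $\kappa=k$ satisfies~\eqref{eq:root}.

Furthermore $\hat m=(1+\hat M)/s^2=\sigma^{-2}$, so $z=k/b$ solves the Volterra equation $z=m-m\star z$. By~\eqref{eq:zn} with $n=1$, the function $V(\sin t)$ solves the same equation. Hence $V(\sin t)=k/b$, and $g=V^{-1}k=b\sin t$.

\emph{The obstruction.} Let $\xi(x)=\sin x$. Since $\sin t\star\sin t=(\sin t-t\cos t)/2$, we have
\[
\xi'+g\star\xi=\frac1\pi\bigl(\sin t+(\pi-t)\cos t\bigr)\,.
\]
This function is odd under $t\mapsto2\pi-t$. So, if we put
\[
\eta(x)=-\frac1\pi\bigl(\sin x+(\pi-x)\cos x\bigr)\qquad(0<x<\pi)\,,
\]
the odd periodic extension of $\eta$ is given by the same formula on all of $(0,2\pi)$. By~\eqref{eq:string}, $\cO_g(\xi,\eta)=0$ on $(0,2\pi)$. Formula~\eqref{eq:dual} with $\tau=T=2\pi$ is now~\eqref{eq:obstruction}.
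\end{proof}

\begin{Remark}
The example satisfies all the hypotheses of~\cite[Theorem~1]{P13}, which include no sign or dissipativity condition on $M$. The argument of~\cite{P13} breaks down in the lemma proved in its Appendix~1. That lemma deduces decay of the coefficients of an exponential series from the $H^1$ regularity of its sum on $(0,T)$, by difference quotients which need values beyond $T$. For the string at $T=2\pi$ it is contradicted by
\[
\sum_{n\ge1}\frac{\sin nt}{n}=\frac{\pi-t}{2}\qquad(0<t<2\pi)\,.
\]
Our example has the same kind of jump. Indeed $\eta(0^+)=-1$, so $(\xi,\eta)\notin X_1$.
\end{Remark}

\subsection{What remains true}

\begin{proof}[Proof of Theorem~\ref{thm:end}]
(a) As in the proof of Theorem~\ref{thm:main}, inequality~\eqref{eq:weak} holds with $T_0=T$. By Lemma~\ref{lem:cu}(i), the adjoint of the control map of~\eqref{eq:mem} has closed range and finite dimensional kernel. The closed range theorem gives the statement.

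(b) We complexify the spaces, which does not affect Section~\ref{sec:V}. Fix $R>0$ and let $\varepsilon$ vary in the disc $|\varepsilon|<R$. The function $r_\varepsilon\in W^{1,1}(0,T)$ given by~\eqref{eq:r} for the kernel $\varepsilon M$ is affine in $\varepsilon$. So one value of $\omega$ gives $\|r_\varepsilon\|\le1/2$ in the whole disc. By~\eqref{eq:kappa} and~\eqref{eq:V}, $\kappa_\varepsilon$ and $V_\varepsilon$ are holomorphic in $\varepsilon$. Each $V_\varepsilon$ is invertible, so $V_\varepsilon^{-1}$ and $g_\varepsilon\in\cK$ are holomorphic too.

By hypothesis and Theorem~\ref{thm:dual}, $\cO_{g_0}$ has a bounded left inverse $Q$. Then
\[
Q\,\cO_{g_\varepsilon}=I+K_\varepsilon\,,\qquad K_\varepsilon(\xi,\eta)=Q\bigl((g_\varepsilon-g_0)\star\cO(0,\xi)\bigr)\,.
\]
The operators $K_\varepsilon$ are compact by~\eqref{eq:lower}, they are holomorphic in $\varepsilon$, and $K_0=0$.

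We use the analytic Fredholm theorem~\cite[Theorem~VI.14]{RS}: if $K_\varepsilon$ is a holomorphic family of compact operators on a connected open set, and $I+K_\varepsilon$ is invertible at one point, then it is invertible outside a subset with no accumulation point in that set. Wherever $I+K_\varepsilon$ is invertible, $\cO_{g_\varepsilon}$ is bounded below. Since $R$ is arbitrary, Theorem~\ref{thm:dual} gives the statement.
\end{proof}

\section{Appendix: proof of the direct inequality}

We recall the standard multiplier proof of~\eqref{eq:direct}, see~\cite{Lions}, to show that our assumptions on $\Omega$, $a$ and $q$ suffice. Since $\Omega$ is of class $C^2$, there is a field $h\in C^1(\bar\Omega;\R^d)$ with $h=\nu$ on $\partial\Omega$. For finite sums $\xi$, $\eta$, the solution $u$ is a smooth function of $t$ with values in $H^2(\Omega)\cap H^1_0(\Omega)$. On $\partial\Omega$ we have $u_t=0$ and $\nabla u=(\partial u/\partial\nu)\nu$.

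We multiply $u_{tt}=Lu$ by $2h\cdot\nabla u$ and integrate by parts:
\begin{align*}
\int_0^T\!\!\int_{\partial\Omega}a\Bigl(\frac{\partial u}{\partial\nu}\Bigr)^2
={}&\Bigl[\,2\int_\Omega u_t\,h\cdot\nabla u\Bigr]_0^T
+\int_0^T\!\!\int_\Omega\Bigl((\nabla\cdot h)\,u_t^2-\bigl(\nabla\cdot(ah)\bigr)|\nabla u|^2\Bigr)\\
&+2\int_0^T\!\!\int_\Omega\Bigl(a\sum_{i,j}\partial_ih_j\,\partial_iu\,\partial_ju-qu\,h\cdot\nabla u\Bigr)\,.
\end{align*}
The right side is at most $C\max_{[0,T]}\|(u,u_t)\|_X^2\le C\|(\xi,\eta)\|_X^2$. Since $a$ is positive and bounded, this gives~\eqref{eq:direct}.

\end{document}
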